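# Mean Estimation With Auxiliary Samples Under Outliers and Heavy Tails: Minimax Rates and a Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Akhtiamov, Ghane and Hassibi estimate a mean from $n$ true samples and $N$ auxiliary samples whose law is within Wasserstein-2 distance $\epsilon$ of the target. Up to constants, their linear estimator matches the better of the two datasets. We determine when this can be improved. We allow all estimators, any distance $\mathcal W_p$, a target with $k\in(1,2]$ moments, and adversarial replacement of a fraction $\eta\le 1/200$ of the true samples. The auxiliary samples are uncorrupted and the problem parameters are known. For $N\ge n\ge 9D$, where $D\in\{1,\sqrt d,d\}$ depends on the normalization of the risk, we find the minimax risk up to absolute constants. No improvement in order is possible for clean data with $k=2$, or for $p=1$. For $p>1$, either outliers or $k<2$ permit a polynomial gain over both datasets. For $k=p=2$ and the trace normalization, we also find the sharp asymptotic constant and a linear-time estimator attaining it. If $\rho$ is the radius in units of the smallest admissible standard deviation, this risk is asymptotic to $4\rho\eta$ when $1/(n\rho)\ll\eta\ll\rho\ll1$. Each dataset alone gives order $\rho^2$ or $\eta$ there.

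## I. Introduction and Motivation

Measurements of a real system are scarce and sometimes faulty. A simulator is cheap and free of recording errors, but it is biased. Han et al. [1] model the bias by a $\mathcal W_2$ ball and optimize over linear combinations of the two sample means. They conclude that the simulator gives a substantial improvement only if its bias is below the sampling error of the real data. They leave other Wasserstein orders as an open direction.

Does that conclusion hold for every estimator and every order? Does it survive a few outliers, or tails slightly too heavy for a variance? If it fails, by how much can two datasets outperform the better one?

We show that the conclusion is correct, up to constants, for clean data with finite variance, and that it can fail by a polynomial factor under either relaxation. A robust estimator clips the true samples, and its clipping bias comes from an event of small probability $m$. The auxiliary law reproduces that bias with error of order $\epsilon m^{1-1/p}$, which is far below $\epsilon$. We therefore estimate the center of the distribution from the true samples and its tails from the auxiliary samples.

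Estimation from one contaminated sample goes back to Huber [2]. Optimal rates are known under finite variance [3] and under weaker moments [4]. Chao and Dobriban [5] treat one sample under Wasserstein perturbation. Nietert, Goldfeld and Shafiee [6] apply both corruptions to the same sample, and the two errors add. Here the corruptions affect different samples, and the resulting error can be smaller than either. In the related setting of private Gaussian mean estimation, Setlur, Thaker and Ullman [7] prove that shifted public data give no gain over the better dataset.

The closest idea to ours is due to Fithian and Wager [8], who borrow a tail from a larger background sample under an exponential tilting model. We assume only a Wasserstein bound and prove matching lower bounds. Our estimators have the difference form of control variates and prediction-powered inference [9]. We also use norm clipping [4], [10], Lepski's method [11], majority voting over blocks [12], and a gradient bound on Wasserstein sensitivity as in [13]. To our knowledge, the two-sample rates and the sharp constant are new.

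Section II defines the problem and Section III states the results. Section IV proves the rate theorem, and Section V evaluates the sharp constant. The remaining proofs are in the appendices.

## II. Problem Formulation

Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. The symbols $c,C$ and $\asymp$ refer to absolute constants.

**Definition 1.** For $p\in[1,\infty]$, $\mathcal W_p(P,Q)$ is the minimum of the $L^p$ norm of $\|X-Z\|$ over couplings of $X\sim P$ and $Z\sim Q$.

The ground norm is Euclidean for every $p$. This agrees with [1] when $p=2$ or $d=1$.

Let $\mathsf N$ be the trace, Frobenius or operator norm, with dual norm $\mathsf N^*$. Put $D=\mathsf N^*(I)$, which equals $1$, $\sqrt d$ or $d$, respectively.

**Definition 2.** For $k\in(1,2]$ and $X\sim P$ with mean $\mu$, the scale of $P$ is
$$\sigma_k(P)=\sup_{M\succeq0,\ \mathsf N^*(M)\le1}\big(\mathbb E\|M^{1/2}(X-\mu)\|^k\big)^{1/k}.$$

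Thus $\sigma_2(P)^2=\mathsf N(\operatorname{Cov}X)$, which gives the three normalizations of [1]. Taking $M=vv^T$ for a unit vector $v$, and then $M=I/D$, gives
$$\mathbb E|\langle v,X-\mu\rangle|^k\le\sigma_k^k,\qquad \mathbb E\|X-\mu\|^k\le(\sqrt D\,\sigma_k)^k.\tag{1}$$

**Assumption 1.** The samples $X_1,\dots,X_n\sim P$ and $Z_1,\dots,Z_N\sim Q$ are independent. We observe $Z$ and a sequence $\tilde X$ that differs from $X$ in at most $\eta n$ positions, where $\eta n$ is an integer. The joint law of $(\tilde X,X,Z)$ is otherwise arbitrary.

For $\epsilon,\delta>0$ we study
$$R^*=\inf_f\ \sup_{\substack{\mathcal W_p(P,Q)\le\epsilon,\ \ \delta\le\sigma_k(P)<\infty\\ \text{corruptions}}}\ \frac{\mathbb E\|f(\tilde X,Z)-\mu\|^2}{\sigma_k(P)^2}.\tag{2}$$
The estimator may use $k,p,\epsilon,\delta,\eta$, but it does not know $\sigma_k(P)$. For $k=p=2$ and $\eta=0$, this is the problem of [1] without its linearity assumption. Set
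$$\rho=\frac\epsilon\delta,\quad\gamma=\frac Dn,\quad q=\frac DN,\quad\kappa=1-\frac1k,\quad\alpha=1-\frac1p,\quad\beta=\frac1k-\frac12 .$$

## III. Main Results

**Theorem 1** (Minimax rate). *Let $k\in(1,2]$, $p\in[1,\infty]$, $9D\le n\le N$ and $\eta\le1/200$. For each of the three normalizations,*
$$\sqrt{R^*}\asymp q^\kappa+\min\Big\{\rho,\ (\gamma+\eta)^\kappa,\ \rho^a\gamma^{(1-a)/2}+\rho^b\eta^{1-b}\Big\},\tag{3}$$
*where $a=\beta/(\alpha+\beta)$ and $b=1/(1+k\alpha)$. We set $a=0$ if $\alpha=\beta=0$, and $0^0=1$.*

The first two entries of the minimum correspond to using one dataset alone. The third is the gain from combining them.

- **No gain.** If $p=1$, the third entry is at least $\rho$. If $k=2$ and $\eta=0$, then $R^*\asymp D/N+\min\{\rho^2,D/n\}$ for every $p$. This is the order obtained in [1]. Neither a nonlinear estimator nor a promise as strong as $\mathcal W_\infty\le\epsilon$ improves it.

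- **Outliers.** For $k=p=2$,
$$R^*\asymp\frac DN+\min\Big\{\rho^2,\ \frac Dn+\eta\min\{\rho,1\}\Big\}.$$
At $\rho=\sqrt\eta$ and $n\ge D\eta^{-3/2}$, each dataset alone gives order $\eta$, while together they give order $\eta^{3/2}$.

- **Heavy tails.** For $p=2$, $k<2$ and $\eta=0$,
$$R^*\asymp q^{2\kappa}+\min\{\rho^2,\ \gamma^{2\kappa},\ \rho^{2-k}\gamma^{k/2}\}.$$
For large $N$, this beats both datasets throughout $\sqrt\gamma\ll\rho\ll\gamma^{-\beta}$. The upper end diverges with $n$, so the auxiliary law can help even when $\epsilon$ is much larger than the scale of the target.

We next find the sharp constant under outliers. Let $U$ be uniform on $[-1,1]$, and put
$$S=\mathbb E\sinh^2(\lambda U)=\frac{\sinh2\lambda}{4\lambda}-\frac12,\qquad T=\mathbb E\cosh^2(\lambda U)=1+S.$$
If $\rho\le2\sqrt3\,\eta$, set $\lambda=0$ and $\Gamma=\rho$. Otherwise define $\lambda>0$ and $\Gamma$ by
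$$\rho=2\eta\lambda\sqrt{T/S},\qquad\Gamma=\frac{2\eta\sinh\lambda}{\sqrt S}.\tag{4}$$
Appendix A shows that $\lambda$ exists and is unique. Define $\Phi(0)=0$, $\Phi(x)=\varphi(\|x\|)x/\|x\|$, where
$$\varphi(r)=\int_0^r\Big(1-\frac{\sqrt{1+St^2/\delta^2}}{\cosh\lambda}\Big)_+dt .$$
With $\bar Z$ the auxiliary sample mean, let
$$f=\bar Z+\frac1n\sum_i\Phi(\tilde X_i-\bar Z)-\frac1N\sum_j\Phi(Z_j-\bar Z).\tag{5}$$
A linear $\Phi$ would give the weighted average of [1].

**Theorem 2** (Sharp constant). *Let $k=p=2$, use the trace normalization, and let $1\le\eta n\le n$. For all $d$ and $N$,*
$$\frac{1-4(\eta n)^{-1/3}}{1+2\rho^2}\,\Gamma^2\ \le\ R^*\ \le\ \Big((1+\rho)\Gamma+\frac1{\sqrt n}+\frac{4(1+\rho)}{\sqrt N}\Big)^2,$$
*and the estimator (5) satisfies the upper bound. If $N\ge n$, $\rho\to0$ and $n\Gamma^2\to\infty$, then $R^*/\Gamma^2\to1$. Moreover, $\Gamma^2/(4\rho\eta)\to1$ as $\rho/\eta\to\infty$.*

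We have $\Gamma<\rho$ exactly when $\rho>2\sqrt3\,\eta$. In the stated limit, this is the threshold at which the corrupted true samples begin to help.

The analysis in [1] reduces $Q$ to its first two moments. The last theorem shows that these moments cannot deliver the gain.

**Theorem 3** (Two moments do not suffice). *Let $k\in(1,2]$, $p\in[1,\infty]$ and $\eta\in[0,1]$. Suppose $Q$ has finite covariance, and the estimator receives its exact mean and covariance in place of $Z$. Then its worst-case normalized risk is at least*
$$c\,\min\{\rho,\ (1/n+\eta)^\kappa\}^2 .$$

For the trace normalization, this is the rate of the better dataset with $N=\infty$.

## IV. Proof of Theorem 1

### A. Choosing the clipping level

Let $m_0=\gamma+\eta<1$. For $m\in[m_0,1]$ put
$$u(m)=\rho m^\alpha,\qquad w_1(m)=\sqrt\gamma\,m^{-\beta},\qquad w_2(m)=\eta m^{-1/k},\qquad w=w_1+w_2 .$$
The function $u$ is nondecreasing and $w$ is nonincreasing. Since $w=m^\kappa(\sqrt{\gamma/m}+\eta/m)$,
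$$w_1(m)\le m^\kappa,\qquad w_2(m)\le m^\kappa,\qquad w(m_0)\ge m_0^\kappa.\tag{6}$$
Let $\Lambda=\max_{m\in[m_0,1]}\min\{u(m),w(m)\}$. At least one of the following holds, and we fix one that does.

1. $u(1)\le w(1)$. Then $\Lambda=\rho\le\sqrt\gamma+\eta\le1$.
2. $u(m_0)\ge w(m_0)$. Then $\Lambda=w(m_0)$.
3. $u(m_*)=w(m_*)=\Lambda$ for some $m_*\in[m_0,1]$.

The third entry of the minimum in (3) equals $u^aw_1^{1-a}+u^bw_2^{1-b}$ for every $m$, because the powers of $m$ cancel. It is therefore at least
$$\min\{u,w_1\}+\min\{u,w_2\}\ge\min\{u,w\},$$
and in Case 3 it is at most $2\Lambda$. Also $\Lambda\le\rho$ and $\Lambda\le2m_0^\kappa$. With (6) and the three cases, this shows that the minimum in (3) is within a factor $2$ of $\Lambda$.

It remains to prove that $R^*\asymp r^2$, where $r=q^\kappa+\Lambda$.

### B. Lower bound

We use two standard reductions.

*Two points.* Suppose two data laws are at total variation distance at most $t$, with scalar targets $\pm x$. Their average squared-error risk is then at least $(1-t)x^2$. To see this, integrate $\frac12[(f-x)^2+(f+x)^2]\ge x^2$ against the minimum of the two densities.

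*Padding.* It suffices to bound below the unnormalized risk over laws with $\sigma_k(P)\le\delta$. Indeed, add independent noise $\pm\delta e_1$, with fair signs, to every observation. This preserves the means and the corruption budget, does not increase $\mathcal W_p$, and cannot make estimation easier. By Jensen's and Minkowski's inequalities, the new scale lies in $[\delta,2\delta]$. We lose a factor of at most $4\delta^2$.

**Sampling error.** Let $\xi\sim\mathrm{Bernoulli}(m)$ and $G\sim\mathcal N(0,I_d)$ be independent. For $0<z\le m^\kappa$, let $P_\theta$ be the law of $\xi(\theta+\tau G)$, where
$$\tau=\frac\delta2m^{-1/k}\sqrt{D/d},\qquad\theta\in\{\pm h/\sqrt d\}^d,\qquad mh=\delta z/8 .$$
Its mean is $m\theta$. Since $\operatorname{Tr}M\le d/D$ whenever $\mathsf N^*(M)\le1$,
$$\sigma_k(P_\theta)\le m^{1/k}\big(\tau\sqrt{d/D}+2h\big)\le\delta .$$
The obvious coupling gives $\mathcal W_p(P_\theta,P_0)\le m^{1/p}h$, which is at most $\epsilon$ if $z\le u(m)$. Flipping one coordinate of $\theta$ costs Kullback–Leibler divergence
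$$\frac{2mh^2}{d\tau^2}=\frac{z^2m^{2\beta}}{8D}$$
per sample. We make two choices, both without corruption.

- Take $Q=P_0$, any $m\in[m_0,1]$, and $z=\min\{u,w_1\}$. The total divergence is at most $1/8$.
- Take $Q=P_\theta$, $m=q$ and $z=q^\kappa$. There are at most $2N$ samples and $2\kappa+2\beta=1$, so the total divergence is at most $1/4$.

By Pinsker's inequality, neighboring data laws are within total variation $1/2$. Average over $\theta$ and apply the two-point bound in each coordinate, as in Assouad's lemma. In both cases the risk is at least $(mh)^2/2$.

**Outliers.** Suppose $\eta>0$. Use the same construction on the first coordinate axis, with scalar $G$ and
$$\tau=\frac\delta2m^{-1/k},\qquad\theta=\pm h,\qquad z=\min\{u,w_2\},\qquad Q=P_0 .$$
The scale and Wasserstein constraints hold as before, and
$$\mathrm{TV}(P_{\pm h},P_0)\le\frac{mh}{2\tau}\le\frac\eta8 .$$
The adversary maximally couples each $X_i$ to a sample from $P_0$. It substitutes these samples if at most $\eta n$ of them differ from the originals, which fails with probability at most $1/8$. The two observed laws are thus within total variation $1/4$, and the risk is at least $\frac34(mh)^2$.

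The three bounds together give $R^*\ge cr^2$.

### C. A uniform clipping lemma

Fix a candidate scale $s>0$. For $t\in(0,1]$, let $\ell_t=16st^{-1/k}$, and let $\Pi_t$ be the projection onto the ball of radius $\sqrt D\,\ell_t$ about the origin. For a unit vector $v$, define
$$\psi_{t,v}(x)=\operatorname{clip}_{[-\ell_t,\ell_t]}\langle v,\Pi_tx\rangle,\qquad K_{t,v}=\{x:\|x\|\le\sqrt D\,\ell_t,\ |\langle v,x\rangle|\le\ell_t\}.$$
The function $\psi_{t,v}$ is 1-Lipschitz and equals $\langle v,x\rangle$ on $K_{t,v}$. The set $K_{t,v}$ is convex and contains the ball of radius $\ell_t$. Hence
$$y\in\tfrac12K_{t,v}\ \text{ and }\ \|\Delta\|\le\ell_t/2\quad\Longrightarrow\quad y+\Delta\in K_{t,v}.\tag{7}$$
We write $\nu g=\int g\,d\nu$.

**Lemma 1.** *Let $P$ have mean zero and $\sigma=\sigma_k(P)\le s$, and put $\zeta=\sqrt{\sigma/s}$. Let $\hat P$ be the empirical law of $n_0$ independent samples from $P$, with $D/n_0\le18t$. Then*
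$$\sup_v|P\psi_{t,v}|+\|P\Pi_t\|\le2st^\kappa.\tag{8}$$
*With probability at least $1-C\zeta$, also*
$$\sup_v|(\hat P-P)\psi_{t,v}|+\|(\hat P-P)\Pi_t\|\le s\sqrt{D/n_0}\;t^{-\beta},\tag{9}$$
$$\sup_v\hat P\big(x\notin\tfrac12K_{t,v}\big)\le t/8.\tag{10}$$

*Proof.* Let $Y\sim P$. By (1) and Markov's inequality, $P(Y\notin K_{t,v})\le t$. Both $\psi_{t,v}(Y)$ and $\langle v,\Pi_tY\rangle$ differ from $\langle v,Y\rangle$ by at most $|\langle v,Y\rangle|\,\mathbf 1\{Y\notin K_{t,v}\}$. Hölder's inequality gives (8).

By (1), $\mathbb E\|\Pi_tY\|^2\le D\ell_t^{2-k}\sigma^k$. Hence
$$V:=\big(\mathbb E\|\Pi_tY\|^2/n_0\big)^{1/2}\le4\zeta s\sqrt{D/n_0}\;t^{-\beta}.$$
For any 1-Lipschitz $h$ with $h(0)=0$, symmetrization and the contraction inequality [14, Thm. 4.12] give
$$\mathbb E\sup_v\big|(\hat P-P)\,h(\langle v,\Pi_t\,\cdot\rangle)\big|\le4V.\tag{11}$$
Apply this to the clip and to the identity. Markov's inequality then gives (9).

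For (10), take $h(x)=\min\{(|x|-\ell_t/4)_+,\ \ell_t/4\}$. Then
$$\mathbf 1\{y\notin\tfrac12K_{t,v}\}\le\mathbf 1\{\|y\|>\sqrt D\,\ell_t/2\}+\frac4{\ell_t}h(\langle v,\Pi_ty\rangle).$$
By (1), each term on the right has $P$-mean at most $\zeta t$. By (11), the expected supremum in (10) is at most $2\zeta t+16V/\ell_t\le C\zeta t$. Markov's inequality finishes the proof. ∎

### D. Upper bound

Form nine disjoint blocks, each with $\lfloor n/9\rfloor\ge n/18$ true samples and $\lfloor N/9\rfloor\ge N/18$ auxiliary samples. In each block, the corrupted fraction is at most $18\eta<1/8$.

Fix a block, and let $\tilde P$ and $\hat Q$ be its two observed empirical laws. According to the case fixed in Part A, define:

| Case | $m$ | $\nu$ | $H_v(\theta)$ |
|---|---|---|---|
| 1 | $q$ | $\hat Q$ | $\hat Q\,\psi_{m,v}(\cdot-\theta)$ |
| 2 | $m_0$ | $\tilde P$ | $\tilde P\,\psi_{m,v}(\cdot-\theta)$ |
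| 3 | $m_*$ | $\tilde P$ | $\tilde P\,\psi_{m,v}(\cdot-\theta)+\hat Q\,g_v(\cdot-\theta)$ |

Here $g_v(x)=\langle v,\Pi_qx\rangle-\psi_{m,v}(x)$ is the tail correction. Since $q\le m$, it vanishes on $K_{m,v}$. It is also 2-Lipschitz.

The block *accepts $\theta$ at scale $s$* if, for every unit vector $v$,
$$|H_v(\theta)|\le C_0rs\qquad\text{and}\qquad\nu(x-\theta\notin K_{m,v})\le\tfrac14,$$
where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.** *Any two points accepted by one block at scale $s$ are within $4C_0rs$ of each other.*

*Proof.* Call the points $\theta\ne\theta'$, and let $v=(\theta'-\theta)/\|\theta'-\theta\|$. Projections onto convex sets are monotone maps, so $\psi_{m,v}$ is nondecreasing along lines in direction $v$. The same holds for
$$g_v(x)=\langle v,(\Pi_q-\Pi_m)x\rangle+\big(\mathrm{id}-\operatorname{clip}_{[-\ell_m,\ell_m]}\big)\big(\langle v,\Pi_mx\rangle\big).$$
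Indeed, $\Pi_q-\Pi_m$ is the gradient of a radial function with nonnegative, nondecreasing radial derivative, and such a function is convex.

Thus every sample contributes a nonnegative amount to $H_v(\theta)-H_v(\theta')$. For at least half of the mass of $\nu$, both $x-\theta$ and $x-\theta'$ lie in $K_{m,v}$. At these points the contribution is exactly $\|\theta'-\theta\|$. Hence $\|\theta'-\theta\|/2\le2C_0rs$. ∎

**Lemma 3.** *Let $s\ge\sigma=\sigma_k(P)\ge\delta$. With probability at least $1-C\sqrt{\sigma/s}$, the block accepts $\mu$ at scale $s$ under every admissible corruption. The events guaranteeing this are independent across blocks.*

*Proof.* Translate so that $\mu=0$. On an enlarged probability space, write $Z_j=Y_j+\Delta_j$ using independent optimal couplings, with $Y_j\sim P$. Let $\hat P_X$ and $\hat P_Y$ be the empirical laws of the clean $X_i$ and of the $Y_j$ in the block. Write $\operatorname{avg}$ for an average over the block.

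By Markov's inequality,
$$\big(\operatorname{avg}\|\Delta_j\|^p\big)^{1/p}\le\rho s\tag{12}$$
fails with probability at most $(\delta/s)^p\le\sigma/s$. For $p=\infty$, read the left side as a maximum; then (12) holds almost surely.

We work on the event where (12) holds and where (9) and (10) hold for $\hat P_Y$ at levels $q$ and $m$. In Cases 2 and 3 we also require (9) and (10) for $\hat P_X$ at level $m$. This event has the stated probability and depends only on the block's uncorrupted variables.

*Case 1.* By (8), (9) and (12),
$$|H_v(0)|\le\rho s+Csq^\kappa\le Crs.$$
Since $\rho\le1$ and $\ell_m/2\ge8s$, at most $1/8$ of the $\Delta_j$ have norm above $\ell_m/2$. Now (7) and (10) give the second acceptance condition.

*Case 2.* Corruption changes $\hat P_X\psi_{m,v}$ by at most $36\eta\ell_m\le Csw_2(m)$. By (8), (9) and (6),
$$|H_v(0)|\le Cs\big(w(m_0)+m_0^\kappa\big)\le Cs\Lambda .$$
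The second condition follows from (10) and $18\eta<1/8$.

*Case 3.* The second condition holds as in Case 2. For the first, write
$$H_v(0)=(\tilde P-\hat P_X)\psi_{m,v}+(\hat P_X-\hat P_Y)\psi_{m,v}+\langle v,\hat P_Y\Pi_q\rangle+\operatorname{avg}\big[g_v(Z_j)-g_v(Y_j)\big].$$
The first three terms are bounded in absolute value by $Csw_2(m)$, $Csw_1(m)$ and $Csq^\kappa$. The clipping bias cancels in the second term, because both samples have law $P$.

For the last term, $u(m)=w(m)\le2m^\kappa$ gives $\rho s\le\ell_mm^{1/p}/8$. By (12), at most a fraction $m/4$ of the $\Delta_j$ have norm above $\ell_m/2$. By (7) and (10), at most a fraction $m$ of the summands are nonzero. Each is at most $2\|\Delta_j\|$ in absolute value. Hölder's inequality bounds their average by
$$2\rho s\,m^{1-1/p}=2s\Lambda .$$
Hence $|H_v(0)|\le Crs$. ∎

**The estimator.** Put $s_j=2^j\delta$ for $j\ge0$. Let $\mathcal C_j$ be the set of points accepted at scale $s_j$ by at least five blocks. Any two such points share an accepting block, so $\operatorname{diam}\mathcal C_j\le4C_0rs_j$.

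Take the least $j$ for which $\bigcap_{i\ge j}\mathcal C_i$ is nonempty, and let $f$ be the lexicographically smallest point of this intersection. Set $f=0$ if there is no such $j$. The acceptance conditions are closed in $\theta$ and the data, and the sets are compact, so $f$ is measurable.

For $s_i\ge\sigma$, Lemma 3 and independence give $\Pr(\mu\notin\mathcal C_i)\le C(\sigma/s_i)^{5/2}$. Let $J$ be the least index such that $s_J\ge\sigma$ and $\mu\in\mathcal C_i$ for all $i\ge J$. Summing over $i$,
$$\Pr(J>j)\le C(\sigma/s_j)^{5/2}\qquad\text{whenever }s_j\ge\sigma .$$
The first scale that is at least $\sigma$ is at most $2\sigma$, so $\mathbb E s_J^2\le C\sigma^2$. Both $f$ and $\mu$ lie in $\mathcal C_J$. Therefore $\mathbb E\|f-\mu\|^2\le Cr^2\sigma^2$, which proves Theorem 1. ∎

## V. Numerical Illustration

The following values are evaluated from (4); they are not simulations. The last row compares the asymptotic minimax risk with the limiting risk $\rho^2$ of the auxiliary mean.

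| $\lambda$ | $0$ | $1$ | $2$ | $5$ | $50$ |
|---|---|---|---|---|---|
| $\rho/\eta$ | $\le 2\sqrt3$ | $3.72$ | $4.64$ | $10.0$ | $100$ |
| $\Gamma^2/\rho^2$ | $1$ | $0.98$ | $0.84$ | $0.40$ | $0.04$ |

Take $\rho=10^{-2}$ and $\eta=10^{-4}$, and let $n,N\to\infty$. The auxiliary mean has risk $10^{-4}$. Every estimator using only true samples has risk at least $10^{-4}$, because the adversary can erase an atom of mass just below $\eta$ on either side of a point mass. Theorem 2 places the joint minimax risk between $3.99\times10^{-6}$ and $4.09\times10^{-6}$.

## VI. Conclusion

For $N\ge n\ge9D$, the rate in [1] is optimal among all estimators and for all Wasserstein orders when the data are clean and the risk is normalized by a variance. For $p>1$, outliers in the true sample or a weaker moment normalization allow polynomial gains over both datasets, and Theorem 1 gives their exact order.

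We do not claim that the estimator of Theorem 1 is computationally efficient. Efficient estimators and sharp constants for the Frobenius and operator normalizations remain open.

## Appendix A: Proof of Theorem 2

**The parameter $\lambda$.** Put $y=\lambda^2$ and
$$F(y)=\frac Sy=\sum_{i\ge0}c_iy^i,\qquad c_i=\frac{2\cdot4^i}{(2i+3)!}.$$
The first equation of (4) reads $\rho^2/(4\eta^2)=y+1/F(y)$. Since $(i+1)c_{i+1}\le c_i/5$ and $F\ge1/3$, we have $F'<F^2$. So the right side increases strictly from $3$ to $\infty$, and $\lambda$ exists and is unique.

For $\lambda>0$, the Cauchy–Schwarz inequality gives
$$\frac\Gamma\rho=\frac{\mathbb E\cosh(\lambda U)}{\sqrt T}<1,\qquad\frac{\Gamma^2}{4\rho\eta}=\frac{\sinh^2\lambda}{2\lambda\sqrt{ST}}=\frac{\mathbb E|\sinh(\lambda U)\cosh(\lambda U)|}{\sqrt{ST}}\le1 .$$
The second ratio tends to $1$ as $\lambda\to\infty$. The bound $\Gamma^2\le4\rho\eta$ also holds when $\lambda=0$. Thus $\rho\to0$ and $n\Gamma^2\to\infty$ force $\eta n\to\infty$, and the asymptotic claims follow from the two finite-sample bounds.

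**Upper bound.** Write $\sigma=\sigma_2(P)\ge\delta$, so that $\sigma+\epsilon\le(1+\rho)\sigma$. Put $\omega(r)=r-\varphi(r)$ and $\Psi(x)=x-\Phi(x)$. The derivative
$$\omega'(r)=\min\Big\{1,\ \frac{\sqrt{1+Sr^2/\delta^2}}{\cosh\lambda}\Big\}$$
is nondecreasing. At radius $r$, the Jacobian of $\Psi$ is symmetric, with eigenvalues $\omega'(r)$ and $\omega(r)/r\in[0,\omega'(r)]$. Its norm is therefore at most $\omega'(r)$, and $\Phi$ is 1-Lipschitz.

We bound three sources of error.

*Corruption.* Replacing $\tilde X$ by $X$ changes $f$ by at most $2\eta\varphi(\infty)$. For $\lambda>0$, substitute $t=\delta\sinh(\lambda x)/\sqrt S$ with $x\in[0,1]$ in the integral defining $\varphi$. This gives
$$2\eta\varphi(\infty)=\frac{2\eta\delta}{\sqrt S}\Big(\sinh\lambda-\frac{\lambda T}{\cosh\lambda}\Big)=\delta\Big(\Gamma-\frac{\rho\sqrt T}{\cosh\lambda}\Big).\tag{13}$$
The outer expressions both vanish when $\lambda=0$.

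*Sampling.* Let $\mu_Q$ be the mean of $Q$. The trace of its covariance is at most $(\sigma+\epsilon)^2$. Replacing $\bar Z$ by $\mu_Q$ throughout (5) costs at most $3\|\bar Z-\mu_Q\|$. Now replace the two averages by their expectations. Since $\Phi$ is 1-Lipschitz, the total cost of these steps in $L^2$ is at most
$$\frac\sigma{\sqrt n}+\frac{4(\sigma+\epsilon)}{\sqrt N}.\tag{14}$$

*Bias.* The remaining error is $\mathbb E[\Psi(Z-\mu_Q)-\Psi(X-\mu_Q)]$. Take an optimal coupling $Z=X+\Delta$. For $t\in[0,1]$, let
$$W_t=X+t\Delta-\mu_Q=(X-\mu)+(t\Delta-\mathbb E\Delta).$$
We have
$$\mathbb E\|t\Delta-\mathbb E\Delta\|^2=t^2\,\mathbb E\|\Delta-\mathbb E\Delta\|^2+(1-t)^2\|\mathbb E\Delta\|^2\le\epsilon^2,$$
so $\mathbb E\|W_t\|^2\le(\sigma+\epsilon)^2$. By Cauchy–Schwarz, the norm of the bias is at most
$$\int_0^1\mathbb E\big[\|\Delta\|\,\omega'(\|W_t\|)\big]dt\le\frac{\epsilon\sqrt{1+S(\sigma+\epsilon)^2/\delta^2}}{\cosh\lambda}\le(\sigma+\epsilon)\frac{\rho\sqrt T}{\cosh\lambda}.\tag{15}$$

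Add (13), (14) and (15), and divide by $\sigma$. This gives the upper bound.

**Lower bound.** We work on the first coordinate axis. Let $\chi=(\eta n)^{-1/3}$; we may assume $\chi<1/4$. Put $\eta'=(1-\chi)\eta$. We construct laws $P_+,P_-,P_0,Q$ such that:

- $P_\pm$ has mean $\pm(1-\chi)\delta\Gamma$ and variance in $[\delta^2,\ (1+2\rho^2)\delta^2]$;
- $\mathcal W_2(P_\pm,Q)\le\epsilon$ and $\mathrm{TV}(P_\pm,P_0)\le\eta'$.

If $\lambda=0$, let $P_0=Q$ be uniform on $[-\sqrt3\delta,\sqrt3\delta]$, and let $P_\pm$ be its shifts by $\pm(1-\chi)\epsilon$. The requirements follow from $\rho\le2\sqrt3\,\eta$.

If $\lambda>0$, define $h$ by $\sinh(\lambda h)=2\eta'\lambda$, so that $h\le2\eta'$. Let $P_0$ and $P_\pm$ be the laws of
$$\frac\delta{\sqrt S}\sinh(\lambda U)\qquad\text{and}\qquad\frac\delta{\sqrt S}\sinh\big(\lambda(U\pm h)\big).$$
Then $\mathrm{TV}(P_\pm,P_0)\le h/2\le\eta'$. The second variable equals
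$$\frac{\delta\cosh(\lambda h)}{\sqrt S}\sinh(\lambda U)\ \pm\ \frac{2\eta'\lambda\delta}{\sqrt S}\cosh(\lambda U).$$
Let $Q$ be the law of the first summand. By (4), the second summand has $L^2$ norm $(1-\chi)\epsilon$ and mean $\pm(1-\chi)\delta\Gamma$.

The two summands are uncorrelated, since one is odd in $U$ and the other is even. The first has mean zero and variance $\delta^2(1+4\eta'^2\lambda^2)\in[\delta^2,(1+\rho^2)\delta^2]$. The second has variance at most $\rho^2\delta^2$. All requirements follow.

The adversary now maximally couples the true samples to samples from $P_0$, and substitutes them when its budget allows. By Chebyshev's inequality, it fails with probability at most $\eta n/(\chi\eta n)^2=\chi$. The two observed laws are therefore within total variation $2\chi$. The two-point bound gives
$$R^*\ge\frac{(1-2\chi)(1-\chi)^2\,\Gamma^2}{1+2\rho^2}\ge\frac{(1-4\chi)\,\Gamma^2}{1+2\rho^2}.\qquad∎$$

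## Appendix B: Proof of Theorem 3

Put $m=(1/n+\eta)/8$, and define $h$ by $mh=\frac\delta2\min\{\rho,m^\kappa\}$. Let $P_\pm$ be the law of $\pm h\xi e_1$, where $\xi\sim\mathrm{Bernoulli}(m)$. Its mean is $\pm mhe_1$, and $\sigma_k(P_\pm)\le2m^{1/k}h\le\delta$.

Let $Q_\pm$ be $P_\pm$ translated to have mean zero. Then $\mathcal W_p(P_\pm,Q_\pm)\le mh\le\epsilon$, and $Q_+$ and $Q_-$ have the same mean and covariance.

The number of nonzero true samples has mean $(1+\eta n)/8$. By Markov's inequality, it is at most $\eta n$ with probability at least $7/8$. On this event, the adversary sets all of them to zero, and the estimator receives the same input under both signs. The two-point bound gives risk at least $\frac78(mh)^2$.

Padding, as in Section IV-B, preserves the equality of the auxiliary moments and completes the proof. ∎
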